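# Uniqueness of equilibrium in prospect-theoretic Q-learning is coNP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prospect-theoretic Q-learning passes future rewards through an S-shaped valuation map $u$, and its limiting differential equation may have several equilibria. There is only one if the discount factor satisfies $\alpha\sup u'<1$. Fix any smooth, efficiently computable S-shaped $u$ with $\alpha\sup u'>1$, translated so that our rewards are positive, and any exploration rate below $1/2$. We show that deciding uniqueness is then coNP-hard, and that approximating the maximal equilibrium within a constant is NP-hard. The hard models have two actions and exponentially small noise.

We also determine the cost of finding the maximal equilibrium up to a perturbation $\eta$ of the rewards, when rewards are bounded and the noise is at most a small multiple of $\eta$. It suffices to solve $O(\eta^{-1/2})$ linear programs per state-action pair, and the exponent $1/2$ is optimal under the Strong Exponential Time Hypothesis. For the differential equation started from above, the worst-case exponent is $1$.

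**Keywords:** Q-learning; prospect theory; cooperative o.d.e.; maximal equilibrium; computational complexity

## 1. Introduction

Prospect theory [1] describes a decision maker who values outcomes through an S-shaped map. Borkar and Chandak [2] put such a map $u$ into Q-learning and studied the limiting ordinary differential equation (o.d.e.). When $\alpha\sup u'<1$, the Bellman operator is a contraction, as in the earlier work [3]. For steeper maps, they used monotonicity to obtain a maximal and a minimal equilibrium, and gave a scalar inequality sufficient for the two to coincide. They asked for a characterization of the models that have three or more equilibria and in which learning can settle at a non-extremal one.

We show that, unless P = NP, the o.d.e. admits no efficiently checkable characterization of either uniqueness or this phenomenon. The obstruction is present for *every* fixed valuation map with $\alpha\sup u'>1$, subject to smoothness, computability and a normalization of its position (Conditions 1 and 2). This includes the logistic family used in [2]. Given a Boolean formula, we construct a model with the following behavior.

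- If the formula is unsatisfiable, the o.d.e. has a single, globally attracting equilibrium.
- If it is satisfiable, the extremal equilibria are a constant distance apart, and a third equilibrium attracts an open set.

The model has exponentially small noise, and its data have exponentially fine precision. We quantify the role of precision. For bounded rewards and noise small relative to $\eta$, the maximal equilibrium can be found up to a reward perturbation $\eta$ in time $\eta^{-1/2}$ times a polynomial in the input length. No smaller exponent is possible under the Strong Exponential Time Hypothesis (SETH) [4]. The o.d.e. itself is quadratically slower in the worst case, and this last bound is unconditional.

The closest earlier results concern general monotone maps. Dang, Qi and Ye [5] proved that uniqueness of a Tarski fixed point is coNP-hard. Etessami, Papadimitriou, Rubinstein and Yannakakis [6] proved that the extremal fixed points are NP-hard to compute. We borrow their plan of letting one scalar sweep through all truth assignments. Their maps, however, are given by arbitrary programs, which can simply evaluate the formula. We have only averaging, an $\epsilon$-greedy choice and one prescribed smooth function, with no subtraction and no minimum. Hardness results for linear equations with min and max operators appear in [7]. We know of no earlier such result for a Bellman equation with a fixed smooth valuation map.

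Several other ingredients have precedents. Coding assignments by residues modulo primes goes back to [8], and approximating a curve by repeated halving to [9, 10]. One nonconvex quadratic direction is known to make optimization NP-hard [11]. Lemma 3.2.1 refines universal approximation by positive-weight networks [12], by matching derivatives exactly under stochastic weight constraints. Our algorithm combines interpolation at mesh $\sqrt\eta$, as in [13], with linear programming for monotone convex systems, as in [14].

Section 2 recalls the model. Section 3 builds accurate arithmetic gates from an arbitrary valuation map. Section 4 proves the hardness results, and Section 5 treats the time needed to reach the maximal equilibrium.

**Notation:** Vectors are ordered componentwise, $\|\cdot\|$ is the maximum norm, and a scalar added to a vector is added to each component.

| Symbol | Meaning |
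|---|---|
| $s,\ r$ | numbers of states and actions |
| $k(i,v),\ p(j\mid i,v)$ | rewards and transition probabilities |
| $\alpha,\ \epsilon,\ c$ | discount factor, exploration rate, noise half-width |
| $u,\ U,\ \Lambda$ | valuation map, its upper bound, and $\alpha\sup u'$ |
| $M,\ F$ | $\epsilon$-greedy average and Bellman operator |
| $q_*,\ q^*$ | minimal and maximal equilibria |
| $q^*[\tau]$ | maximal equilibrium after adding $\tau$ to all rewards |

## 2. Background

### 2.1. The limiting o.d.e.

Fix rational numbers $\alpha\in(0,1)$ and $\epsilon\in(0,1/2)$. For $y\in\mathbb R^r$, $r\ge2$, let
$$M(y)=(1-\epsilon)\max_v y_v+\frac{\epsilon}{r-1}\Big(\sum_v y_v-\max_v y_v\Big).$$
This is a convex combination of the maximum and the mean. It is therefore convex and nondecreasing, and it commutes with adding constants. For $r=2$ it equals $(1-\epsilon)\max+\epsilon\min$.

The o.d.e. of [2] is
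$$\dot q_t=F(q_t)-q_t,\qquad F_{i,v}(q)=k(i,v)+\alpha\sum_j p(j|i,v)\,E\,M\Big(\big(u(q(j,v')-\xi_{jv'})\big)_{v'}\Big),\tag{1}$$
where the noise variables $\xi_{jv'}$ are i.i.d. and lie in $[-c,c]$. We allow any such law, including the smooth densities of [2] and zero noise. A *model* consists of $k$, $p$ and the noise law. The map $u$ is fixed and is not part of the input.

**Condition 1.** The map $u:\mathbb R\to[0,U]$ is $C^\infty$, with $u'>0$, $u''$ bounded, and $u'(x)\to0$ as $|x|\to\infty$. The map and each of its derivatives can be evaluated in time polynomial in the bit lengths of the argument and of the required precision.

**Condition 2.** There is a rational $x_0>\alpha U$ with $\alpha u'(x_0)>1$.

Condition 1 is assumed throughout, and Condition 2 in all lower bounds. The inequality $x_0>\alpha U$ serves only to keep rewards positive. Translating $u$ to the right and adding the same amount to all rewards merely translates the dynamics. Thus every $u$ satisfying Condition 1 with $\Lambda>1$ satisfies Condition 2 after a translation. The logistic map $U/(1+e^{-\beta(x-x_0)})$ with rational parameters satisfies both conditions when $\alpha U\beta>4$ and $x_0>\alpha U$.

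As in [2], we take $k\ge0$, put $K=k_{\max}/(1-\alpha)$ and assume $U\le K$. Then $F$ is monotone and $\Lambda$-Lipschitz, with values in $[0,K]^{sr}$.

### 2.2. Monotonicity

Call $q$ a *subsolution* of a map $G$ if $q\le G(q)$, and a *supersolution* if $q\ge G(q)$. We use the following standard consequences of Tarski's theorem [15] and the comparison theorem for quasimonotone systems [16, §10].

**Lemma 2.2.1.** *Let $G:\mathbb R^d\to\mathbb R^d$ be bounded, Lipschitz and monotone.*

1. *$G$ has a least and a greatest fixed point, and both increase with $G$. Every subsolution lies below the greatest, and every supersolution above the least.*
2. *If $\dot q_t\ge G(q_t)-q_t$, $\dot q'_t\le G(q'_t)-q'_t$ and $q_0\ge q_0'$, then $q_t\ge q_t'$ for $t\ge0$.*
3. *Started at a supersolution, the o.d.e. $\dot q=G(q)-q$ decreases to the greatest fixed point below it. If the fixed point is unique, it attracts every solution.*

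Since $q^*$ can jump when the rewards vary, we measure error through the rewards.

**Definition 1.** A vector $\hat q$ is an *$\eta$-approximation* of $q^*$ if $q^*[-\eta]\le\hat q\le q^*[\eta]$.

## 3. Circuits built from the valuation map

### 3.1. Networks

In Sections 3 and 4 we take $r=2$. Put
$$\sigma(x)=\alpha\big(u(x_0+x)-u(x_0)\big),\qquad \lambda=\sigma'(0)>1,\qquad b_0=\min\{1,(x_0-\alpha U)/2\}.$$
Then $\sigma(0)=0$ and $|\sigma|\le\alpha U$. A *network* is a system of equations
$$x_{iv}=b_{iv}+\sum_jW_{iv,j}\,y_j,\qquad y_i=M\big(\sigma(x_{i1}),\sigma(x_{i2})\big),\tag{2}$$
with biases $|b_{iv}|\le b_0$, weights $W_{iv,j}\ge0$, and row sums $\bar W_{iv}=\sum_jW_{iv,j}\le1$. We call $x_{iv}$ the inputs of state $i$ and $y_i$ its output. A state is *plain* if its two inputs are given by the same formula, so that $y_i=\sigma(x_{i1})$.

Every network comes from a model. Choose a rational $k_\dagger>\max\{U,x_0+1\}$ such that $\alpha u'\le1/2$ on $[k_\dagger-1,\infty)$. Let $q_\dagger$ be the unique solution of $q=k_\dagger+\alpha u(q)$. Add an absorbing state $\dagger$ with reward $k_\dagger$, and set
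$$p(j|i,v)=W_{iv,j},\qquad p(\dagger|i,v)=1-\bar W_{iv},$$
$$k(i,v)=x_0+b_{iv}-\alpha\bar W_{iv}u(x_0)-\alpha(1-\bar W_{iv})u(q_\dagger).$$
These rewards lie in $[b_0,x_0+1]$.

For any model on these states, write $x_{iv}=q(i,v)-x_0$ and
$$y_j(q)=E\,M\big(\sigma(x_{j1}-\xi_{j1}),\sigma(x_{j2}-\xi_{j2})\big).$$
Then
$$F_{i,v}(q)=k(i,v)+\alpha u(x_0)+\sum_jp(j|i,v)\,y_j(q).\tag{3}$$
For the model just defined, without noise, the equation $q=F(q)$ is exactly (2) together with $q(\dagger,\cdot)=q_\dagger$.

### 3.2. Gates

Let $I=[-\alpha U-1,\alpha U+1]$. Consider an acyclic network of plain states with one external input $x\in I$, which is treated as a further output. A function $g(x)$ is *realizable* if it equals $b+\sum_jW_jy_j$ for such a network, with $W_j\ge0$, $\sum_jW_j\le1$, and all biases at most $b_0/2$ in absolute value. Placing networks side by side shows that the realizable functions form a convex set.

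Sternberg's theorem [17] says that a $C^\infty$ map of the line is $C^\infty$-conjugate to its linear part near a fixed point with positive derivative different from $1$. So there is a smooth $\phi$ near $0$ with
$$\phi(0)=0,\qquad\phi'(0)=1,\qquad\sigma(\phi(x))=\phi(\lambda x).$$
The last identity extends $\phi$ to a bounded smooth function on $\mathbb R$ with $\phi'>0$. Its range $J$ is an open interval, which $\sigma$ maps diffeomorphically onto itself. Writing $\sigma^N$ for the $N$th iterate, we have
$$\phi_N(x):=\sigma^N(\lambda^{-N}x)=\phi\big(\lambda^N\phi^{-1}(\lambda^{-N}x)\big)\longrightarrow\phi(x)\tag{4}$$
with all derivatives, uniformly on compact sets.

**Lemma 3.2.1.** *Let $f:I\to J$ be smooth, with $f(0)=0$ and $f'>0$. For every $m\ge1$ and $\tau>0$ there is a realizable $g$ such that $\|\sigma\circ g-f\|_{C^m(I)}<\tau$, and $\sigma\circ g$ has the same derivatives of orders $0,\dots,m$ at $0$ as $f$. If these derivatives are rational, the parameters of the network can be computed in time polynomial in the number of bits required.*

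*Proof.* The function $\tilde f=\sigma^{-1}\circ f$ satisfies the same hypotheses as $f$. It suffices to approximate $\tilde f$ by $g$ and match its derivatives.

Put $\psi=\phi^{-1}\circ\tilde f$, and extend $\psi'$ to a nonnegative smooth function of compact support. The function
$$x\mapsto\frac1{|J|}\int\psi'(t)\big[\phi(\Gamma(x-t))-\phi(-\Gamma t)\big]\,dt$$
vanishes at $0$. Its derivative is the convolution of $\psi'$ with the probability density $\Gamma\phi'(\Gamma\,\cdot)/|J|$. It therefore tends to $\psi$ in $C^m(I)$ as $\Gamma\to\infty$. Replace the integral by a Riemann sum and use (4). We find that $\tilde f$ is a $C^m(I)$ limit of functions
$$\phi_N\Big(\sum_j\beta_j\big[\phi_N(\Gamma(x-t_j))-\phi_N(-\Gamma t_j)\big]\Big),\tag{5}$$
where $\Gamma>0$, $t_j$ and $\beta_j\ge0$ are rational, and $N$ is chosen last.

Each $\phi_N$ in (5) is a chain of $N$ plain states. The weights and biases entering the first state of a chain are $O(\lambda^{-N})$. Hence (5) is realizable for large $N$. It also vanishes at $0$.

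To match derivatives, add small polynomials without constant term to $\tilde f$, obtaining $\tilde f_0,\dots,\tilde f_m$. Choose them so that their vectors of derivatives of orders $1,\dots,m$ at $0$ span a simplex containing that of $\tilde f$ in its interior. The $\tilde f_i$ still satisfy the hypotheses, so each can be approximated by a function (5). For good enough approximations, the new simplex still contains the same point. The corresponding convex combination is the required $g$.

Its coefficients solve a fixed nonsingular linear system. The entries of this system, and all other parameters, are computable in polynomial time by Condition 1. ∎

Let $\bar\epsilon=\epsilon/(1-\epsilon)<1$, and let $\chi$ be the inverse of $z\mapsto z+z^2$ near $0$.

**Corollary 3.2.2.** *For every odd $m\ge3$ there are $c_0>0$ and realizable $g_L,g_H$, with polynomial-time computable parameters, such that $L=\sigma\circ g_L$ and $H=\sigma\circ g_H$ satisfy the following.*

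1. *$L(x)=2x+O(|x|^m)$ and $H(x)=\chi(x)+O(|x|^m)$ near $0$.*
2. *$0<L'\le2$ and $0<H'\le\bar\epsilon^{-1/2}$ on $I$.*
3. *$H'(x)\le1-\min\{x,c_0\}$ for $x\ge0$ in $I$.*

*Proof.* For $L$, take $f(x)=2x-x^m$ near $0$, with $0<f'<2$ elsewhere. We can keep the range in $J$ by letting $f'$ fall quickly to a small positive value. Apply Lemma 3.2.1 with small $\tau$. Near $0$, Taylor's formula gives $L'(x)=2+L^{(m)}(\zeta)x^{m-1}/(m-1)!\le2$, since $L^{(m)}(\zeta)<0$ and $m-1$ is even. Elsewhere, the bounds follow from $C^1$ closeness.

For $H$, take $f=\chi$ near $0$, with $0<f'<\bar\epsilon^{-1/2}$ on $I$ and $f'(x)<1$ for $x>0$. Since $\chi'(0)=1$ and $\chi''(0)=-2$, closeness in $C^2$ gives $H'(x)\le1-x$ for small $x\ge0$. For larger $x$, closeness in $C^1$ keeps $H'$ bounded away from $1$. ∎

A *form* is an affine function of outputs, with nonnegative weights and bias at most $b_0/2$ in absolute value. Let $a_1,a_2$ be forms, each with total weight at most $2$. A *gate* is a state whose action $v$ receives $g_L(a_v/2)$ from a private copy of the network for $g_L$. Its output is
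$$M\big(L(a_1/2),L(a_2/2)\big).\tag{6}$$
This is within $O(|a_1|^m+|a_2|^m)$ of the *ideal output* $M(a_1,a_2)$. Since $L'\le2$, the output (6) changes by no more than the larger of the changes in $a_1$ and $a_2$.

An *exit* is a plain state receiving $g_H(a)$, for a form $a$ of total weight at most $1$. Its output is $H(a)$. For fixed $m$, each gate or exit uses a bounded number of states.

**Lemma 3.2.3.** *With $O(t^2)$ ideal gates, each form having total weight $1$, one can compute $\max\{a,b\}$ with error at most $(4\epsilon(1-\epsilon))^{t-1/2}|a-b|$.*

*Proof.* List $t$ copies of $a$ followed by $t$ copies of $b$. Replace the list by the values of $M$ on adjacent pairs, and do this $2t-1$ times in all. If $a\ge b$, each list is nonincreasing, so each step averages neighbors with weights $1-\epsilon$ and $\epsilon$. The result is
$$a-(a-b)\,P\big(\mathrm{Bin}(2t-1,\epsilon)\ge t\big).$$
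The probability is at most $2^{2t-1}(\epsilon(1-\epsilon))^{t-1/2}$. The case $a<b$ is symmetric. ∎

## 4. Equilibrium points

We now build a feedback loop whose return map is approximately
$$z\mapsto z-\Delta(z)+\mu.$$
Here $\mu>0$ is tiny, and $\Delta\ge0$ vanishes only at points coding satisfying assignments. The choice of actions produces the convex function $z+z^2-\Delta(z)$, and the concave exit removes the term $z^2$.

### 4.1. The loop associated with a formula

Fix a clause width $\kappa$ and a rational $\gamma\in(0,1)$. Let $\mathcal C$ be the set of nonempty clauses of a $\kappa$-CNF formula on $n$ variables. We assume that $n$ is large, adding unused variables if necessary. Constants in $O(\cdot)$ do not depend on the formula.

Choose $\theta>0$ and $1<\lambda_2<\lambda_1<\lambda$ such that $\sigma'\ge\lambda_1$ on $[-\theta,\theta]$. These constants depend only on $u,\alpha,x_0$. Choose a positive rational $\gamma'\le\min\{\gamma/3,\log\lambda_2/\log\Lambda\}$ and an odd $m\ge3/\gamma'$. Set
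$$\delta=2^{-\lceil\gamma'n\rceil},\qquad\eta=2^{-\lceil(2+\gamma)n\rceil}.$$
Then $\delta^m\le\eta$.

**Coding assignments.** Divide the variables into $B=\lceil n/\ell\rceil$ blocks of size at most $\ell=\lceil2\log_2n\rceil$. By the prime number theorem there are distinct primes $\pi_1,\dots,\pi_B\in(2^\ell,2^{\ell+1})$. A residue $a\in\{0,\dots,\pi_i-1\}$ codes an assignment to block $i$ through its lowest binary digits. An integer codes a full assignment through its residues. Put
$$T=(\ell+1)B=n+o(n),\qquad h=\delta\,2^{-T-\ell-2},\qquad\mu=\frac{h^2}{8|\mathcal C|}.$$
By the Chinese remainder theorem, every assignment is coded by an integer in $[0,2^T)$. Define the progressions
$$P(i,a)=\{h(a+\pi_i\nu):\nu=0,\dots,2^T\}\subset[0,\delta].$$
For a clause $C$, let $G_C$ be the union of those $P(i,a)$ for which the assignment coded by $a$ makes a literal of $C$ in block $i$ true. Let
$$\Delta(z)=\frac1{|\mathcal C|}\sum_{C\in\mathcal C}\operatorname{dist}(z,G_C)^2.$$

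If the formula is satisfiable, then $\Delta(z^\circ)=0$ for some $z^\circ\in[0,\delta]$. If it is not, take any real $z$ and a nearest point $h\nu$ of $h\mathbb Z$. The assignment coded by $\nu$ violates some clause $C$. Then $h\nu\notin G_C$, so $\operatorname{dist}(z,G_C)\ge h/2$. Thus
$$\text{the formula is unsatisfiable}\ \Longrightarrow\ \Delta\ge2\mu\ \text{ on }\mathbb R.\tag{7}$$

Each progression starts within one step of $0$, has step less than $2^{\ell+1}h\le\delta2^{-n-1}$, and reaches $\delta/4$. So, for every formula,
$$\Delta\le\delta^24^{-n-1}\ \text{ on }[0,\delta/4].\tag{8}$$

**Computing $\Delta$.** For a finite set $G\subset[0,\delta]$, put
$$E_G(w)=\max_{t\in G}\big((1+2t)w-t^2\big)=w+w^2-\operatorname{dist}(w,G)^2.$$
Clearly $E_{G\cup G'}=\max\{E_G,E_{G'}\}$.

Suppose that $V$ and $O$ consist of the alternate points of a progression with step $\tau$, and let $O'$ be the set of midpoints of consecutive points. For any $w$, we can choose nearest points of $V$ and $O$ that are consecutive and whose midpoint is a nearest point of $O'$. Therefore
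$$E_{O'}=\tfrac12(E_V+E_O)+\tau^2/4.\tag{9}$$
Start with the two endpoints of $P(i,a)$, and repeat the replacement $(V,O)\mapsto(V\cup O,O')$. After $T$ steps, $V\cup O=P(i,a)$. Thus $E_{P(i,a)}$ is computed from two affine functions by $O(T)$ maxima and averages.

**The loop.** Its input is a number $z$, and it has four parts.

1. A *floor gate* has forms $a_1=(z+2\delta)/(1-\epsilon)-2\delta$ and $a_2=-2\delta$. Call its output $w$. Its ideal output is $z$ whenever $z\ge-2\delta$.
2. *Tangent gates* have $a_1=a_2=(1+2t)w-t^2$, for the endpoints $t$ of the progressions.
3. Further gates compute each $E_{G_C}$ by (9) and maxima. Each maximum is implemented by Lemma 3.2.3 with relative error at most $\delta^m$, which takes $O(n^2)$ gates.
4. An exit has the form $a=\mu+|\mathcal C|^{-1}\sum_C(\text{output computing }E_{G_C})$.

The total number $D$ of gates is polynomial in $n$. Since $\mu\ge2^{-(2+2\gamma/3)n-o(n)}$, we have
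$$D\eta=o(\mu),\qquad\mu=o(\delta^2).\tag{10}$$

All forms in parts 3 and 4 have total weight $1$. Every path meets the floor and a tangent gate once each. Consequently, *errors add*: an error of size $e$ at each gate changes the output of the exit by $O(De)$.

Let $\Phi(z)$ be the output of the exit for input $z\in[-\alpha U,\alpha U]$, computed with the true gates (6).

**Lemma 4.1.1.** *The map $\Phi$ is nondecreasing and has the following properties.*

1. *$\Phi(-2\delta)\le-2\delta-\delta^2$.*
2. *If the formula is satisfiable, then $\Phi(z^\circ)\ge z^\circ+\mu/3$.*
3. *If it is unsatisfiable, then $\Phi(z)\le z-\mu/3$ for all $z\ge-2\delta$.*
4. *$|\Phi(z)-z|\le\rho:=\delta^24^{-n}$ on $[0,\delta/4]$.*

*Proof.* Every gate is monotone. For $z\in[-2\delta,4\delta]$, all forms in the ideal circuit are $O(\delta)$. Each approximate maximum, each true gate and the exit then contribute an error $O(\delta^m)$. Hence
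$$\Phi(z)=\chi\big(z+z^2-\Delta(z)+\mu\big)+O(D\eta)\qquad\text{on }[-2\delta,4\delta].$$
Here $\chi'$ lies between $1/2$ and $2$, and $\Delta(-2\delta)\ge4\delta^2$. With (7), (8) and (10), this proves parts 1, 2 and 4, and part 3 for $z\le4\delta$.

For $z\ge-2\delta$, the floor outputs $(1-\epsilon)L(a_1/2)+\epsilon L(a_2/2)$, which is $1$-Lipschitz in $z$. The form $a(z)$ of the exit is therefore $(1+2\delta)$-Lipschitz. For $z\ge4\delta$ we also have $a(z)\ge a(4\delta)\ge3\delta$, so $H'(a(z))\le1-3\delta$. As $(1-3\delta)(1+2\delta)<1$, the function $\Phi(z)-z$ is nonincreasing for $z\ge4\delta$. This completes part 3. ∎

### 4.2. Equilibria of the perturbed network

Take two copies of the loop, with exits $o_1,o_2$, and feed the output of each exit to its own floor. Attach a *readout chain* of
$$N_0=1+\big\lceil\log(2\theta/\delta)/\log\lambda_2\big\rceil$$
plain states. The first has input $y_{o_1}+\delta$, and each later one receives the output of its predecessor. Call the last state $i_0$. Our choice of $\gamma'$ gives $\Lambda^{N_0}=O(2^n)$.

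The model of Section 3.1 for this network has irrational data and is not irreducible, so we must allow perturbations. A *version* is any model on the same states such that:

- its rewards are within $3\eta$ of those of Section 3.1;
- each of its transition rows is within $\eta$ in $\ell_1$ norm;
- its noise has $c\le\eta$.

For a version and $z_1,z_2\in[-\alpha U,\alpha U]$, let $F^{z_1,z_2}$ be the map (3) with $y_{o_1}(q),y_{o_2}(q)$ replaced by the constants $z_1,z_2$. It satisfies the hypotheses of Lemma 2.2.1 and increases with $z_1,z_2$. A fixed point $q$ of this map is a subsolution of $F$ if $y_{o_j}(q)\ge z_j$ for both $j$. It is a supersolution if both inequalities are reversed.

**Lemma 4.2.1.** *In any version, every fixed point $q$ of $F^{z_1,z_2}$ satisfies*
$$y_{o_j}(q)=\Phi(z_j)+O(D\eta),\qquad j=1,2.$$
*If $z_1\ge0$, then $q(i_0,\cdot)\ge x_0+\theta$. If $z_1\le-2\delta$, then $q(i_0,\cdot)\le x_0-\theta$.*

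*Proof.* We have $q(\dagger,v)=k_\dagger+\alpha u(x_0)+y_\dagger(q)+O(\eta)\ge k_\dagger-O(\eta)$. Since $\alpha u'\le1/2$ in this range, $q(\dagger,v)=q_\dagger+O(\eta)$. Each equation (2), with $z_j$ used in place of $y_{o_j}$ in the inputs, therefore holds up to $O(\eta)$. A gate or exit has boundedly many states, so its output has error $O(\eta)$ given its forms. These errors add, proving the first claim.

If $z_1\ge0$, the readout chain starts with inputs at least $\delta/2$. For $x\ge\delta/2$ we have $\sigma(x)-O(\eta)\ge\lambda_2\min\{x,\theta\}$. So its $t$th state has inputs at least $\min\{\theta,\lambda_2^{t-1}\delta/2\}$. Take $t=N_0$. The other case is symmetric. ∎

To obtain exact uniqueness, we also need to compare two equilibria.

**Lemma 4.2.2.** *In any version, if $y_{o_j}(q^*)\le-2\delta-\delta^2/2$ for $j=1,2$, then $q_*=q^*$.*

*Proof.* Let $d=\|q^*-q_*\|$. For any quantity $e$, let $\partial e$ be its value at $q^*$ minus its value at $q_*$, with the same noise in both. All inputs and outputs have increments between $0$ and $O(d)$. Call $e$ *negligible* if both its values are $O(\eta)$ and $\partial e=O(\eta d)$.

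The perturbation of the rewards and transition rows contributes a negligible term to (3). At $\dagger$, the bound $\alpha u'\le1/2$ gives
$$\max_v\partial q(\dagger,v)\le\tfrac12\max_v\partial q(\dagger,v)+O(\eta d).$$
Thus $y_\dagger-\sigma(q_\dagger-x_0)$ is negligible, and the first equation in (2) holds up to a negligible term.

If $e$ is negligible and $\partial a=O(d)$, then
$$\sigma(a+e)-\sigma(a)=e\int_0^1\sigma'(a+te)\,dt$$
is negligible, because $\sigma''$ is bounded. The noise is negligible too. So a plain state whose inputs equal $a$ up to negligible terms has output $\sigma(a)$ up to a negligible term.

Apply this through the boundedly many states of a gate. Its output is
$$y=E\,M\big(L(a_1/2)+e_1,\ L(a_2/2)+e_2\big),$$
with $e_1,e_2$ negligible uniformly in the noise. Therefore
$$\partial y\le\max\{\partial a_1,\partial a_2\}+O(\eta d).$$
In the same way, an exit satisfies $\partial y\le\bar\epsilon^{-1/2}\partial a+O(\eta d)$.

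Now fix one loop and write $z=y_{o_j}$. At its floor, $a_2-a_1\ge\delta^2/2$ at both equilibria. Since $\min_IL'>0$ and $\eta=o(\delta^2)$, action 2 is greedy there for every value of the noise. The floor thus obeys the better bound
$$\partial y\le\epsilon\,\partial a_1+O(\eta d)=\bar\epsilon\,\partial z+O(\eta d).$$
Going once around the loop gives
$$\partial z\le\bar\epsilon^{1/2}(1+2\delta)\,\partial z+O(D\eta d).$$
The coefficient is bounded away from $1$, so $\partial z=O(D\eta d)$. The same bound follows for all inputs and outputs in both loops. The readout chain increases it by a factor $O(N_0\Lambda^{N_0})$. Hence $d\le O(N_0D2^n\eta)\,d=o(1)\,d$, and $d=0$. ∎

### 4.3. Hardness

**Theorem 4.3.1.** *Assume Conditions 1 and 2. There is $\theta>0$ with the following property. For every $\kappa$ and rational $\gamma\in(0,1)$, a polynomial-time algorithm converts a $\kappa$-CNF formula on $n$ variables, $n$ large, into a model with a marked state $i_0$. The model has two actions, positive rational transition probabilities, and rational rewards in a fixed compact subinterval of $(0,\infty)$.*

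*Put $\eta=2^{-\lceil(2+\gamma)n\rceil}$. The following statements hold for every noise law with $c\le\eta$, and remain true if each reward is changed by at most $\eta$.*

1. *If the formula is unsatisfiable, then (1) has a unique equilibrium. It attracts every solution, and $q^*(i_0,\cdot)\le x_0-\theta$.*
2. *If the formula is satisfiable, then $q_*(i_0,\cdot)\le x_0-\theta$ and $q^*(i_0,\cdot)\ge x_0+\theta$. Moreover, an equilibrium other than $q_*$ and $q^*$ attracts a nonempty open set of initial conditions.*

*Proof.* Take the model of the network in Section 4.2. Round its data to $O(n)$ bits, keeping the transition rows stochastic, and mix each row with the uniform distribution with weight $\eta/4$. This can be done in polynomial time, moving rewards and rows by at most $\eta$. After the permitted change of rewards we have a version, with room for one further shift by $\eta$.

Suppose the formula is unsatisfiable, and put $z_j=y_{o_j}(q^*)$. Then $q^*$ is a fixed point of $F^{z_1,z_2}$, so $z_j=\Phi(z_j)+O(D\eta)$. Lemma 4.1.1(3) and (10) force $z_j<-2\delta$. It follows that
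$$z_j\le\Phi(-2\delta)+O(D\eta)\le-2\delta-\delta^2/2.$$
Lemmas 4.2.2, 4.2.1 and 2.2.1 give part 1.

Suppose the formula is satisfiable. By Lemmas 4.1.1 and 4.2.1, a fixed point of $F^{z^\circ,z^\circ}$ has both exit outputs at least $z^\circ$. It is therefore a subsolution of $F$ and lies below $q^*$. Likewise, a fixed point of $F^{-2\delta,-2\delta}$ is a supersolution and lies above $q_*$. Lemma 4.2.1 gives the stated bounds at $i_0$. We also obtain, for both $j$,
$$y_{o_j}(q_*)\le-2\delta,\qquad y_{o_j}(q^*)\ge0.\tag{11}$$

Let $q^-$ be the greatest fixed point of $F^{z^\circ,-\alpha U}$, and $q^+$ the greatest fixed point of $F^{\alpha U,-2\delta}+\eta$. Then $q^-\le q^+$. The same two lemmas give $y_{o_1}(q^-)\ge z^\circ$ and $y_{o_2}(q^+)\le-2\delta$. As all outputs lie in $[-\alpha U,\alpha U]$, we get
$$F(q^-)\ge q^-,\qquad F(q^+)\le q^+-\eta.$$
The solution from $q^+$ decreases to an equilibrium $\hat q$ with $q^-\le\hat q\le q^+-\eta$. By comparison, $\hat q$ attracts the whole box between $\hat q$ and $q^+$, which has nonempty interior. Finally, $y_{o_1}(\hat q)\ge0$ and $y_{o_2}(\hat q)\le-2\delta$. By (11), $\hat q$ is not extremal. ∎

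Taking $\kappa=3$ gives the following.

**Corollary 4.3.2.** *Assume Conditions 1 and 2, and let the noise width be part of the input. Even for two actions and positive transition probabilities:*

1. *deciding whether (1) has a unique equilibrium is coNP-hard;*
2. *deciding whether it has at least three equilibria is NP-hard;*
3. *deciding whether a non-extremal equilibrium attracts an open set is NP-hard;*
4. *computing $q^*$ with additive error less than $\theta$ is NP-hard.*

## 5. Reaching the maximal equilibrium

### 5.1. By linear programming

**Theorem 5.1.1.** *Assume Condition 1. Consider a model with rational data and any $r\ge2$. Let $0<\eta\le1$ and $c\le\eta/(4\Lambda)$. An $\eta$-approximation of $q^*$ can be computed by solving $O(sr(K+1)\eta^{-1/2})$ linear programs, each of size polynomial in the input length and $\log(1/\eta)$.*

*Proof.* Divide $[-1,K+1]$ into equal intervals whose length $\omega$ is a small constant multiple of $\sqrt\eta$. Since $u''$ is bounded, we can compute a nondecreasing $\tilde u$, affine on each interval, with $|\tilde u-u|\le\eta/4$. To do so, approximate $u$ at the grid points by rationals and take running maxima.

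Let $\tilde F$ be the operator (1) with $\tilde u$ and no noise. Then $\|\tilde F-F\|\le\eta/2$ on $[-1,K+1]^{sr}$. The map $\tilde F$ is monotone, and it is convex on each closed cell of the product grid.

The vector $z=q^*[-\eta]$ satisfies $z\le\tilde F(z)-\eta/2$. We claim that a continuous path of supersolutions of $\tilde F$ that starts strictly above $z$ stays strictly above $z$. Otherwise, at the first contact we would have $q\ge z$ and $q(i,v)=z(i,v)$ for some $(i,v)$. This is impossible, since
$$z(i,v)<\tilde F_{i,v}(z)\le\tilde F_{i,v}(q)\le q(i,v).$$

Start with the supersolution $q$ whose components all equal $K+1$. Given the current supersolution $q$, choose the cell that contains it and has all its lower faces strictly below it. Such a cell exists because $q\ge\tilde F(q)\ge-1/2$. Solve
$$\text{minimize }\sum_{i,v}y(i,v)\quad\text{over }y\text{ in the cell with }\tilde F(y)\le y.$$
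With one extra variable per state for the maximum in $M$, this is a linear program. Its data depend on the cell but not on $q$, so bit lengths do not grow.

The feasible set is convex, contains $q$, and is closed under componentwise minima. Thus the optimizer $y$ is its least element. The segment from $q$ to $y$ consists of supersolutions, so $y$ is strictly above $z$.

If $y$ lies on a lower face, repeat with $q=y$. The next cell is lower in at least one coordinate and higher in none. This can happen at most $sr(K+2)/\omega$ times.

Otherwise $y=\tilde F(y)$, since a coordinate with slack could be lowered without losing feasibility. Then $y\le F(y)+\eta$, so $q^*[-\eta]\le y\le q^*[\eta]$. ∎

SETH asserts that for every $\beta<1$ there is a $\kappa$ for which $\kappa$-SAT cannot be solved in time $O(2^{\beta n})$.

**Corollary 5.1.2.** *Assume Conditions 1 and 2 and SETH. For no $\beta<1/2$ can an $\eta$-approximation of $q^*$ be computed in time $\eta^{-\beta}$ times a polynomial in the input length. This holds even for $r=2$, bounded $K$ and $c\le\eta/(4\Lambda)$.*

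*Proof.* Choose $\gamma$ with $(2+\gamma)\beta<1$. In Theorem 4.3.1, an $\eta$-approximation has its $i_0$ components at least $x_0+\theta$ if the formula is satisfiable, and at most $x_0-\theta$ otherwise. The algorithm would solve $\kappa$-SAT in time $2^{(2+\gamma)\beta n}\operatorname{poly}(n)$ for every $\kappa$. ∎

### 5.2. Along the o.d.e.

**Theorem 5.2.1.** *Let $q_t$ solve (1), with every component of $q_0$ equal to $K$.*

1. *Under Condition 1, $q_t$ is an $\eta$-approximation of $q^*$ for all $t\ge srK/\eta$.*
2. *Assume also Condition 2, and take the model of Theorem 4.3.1 for an unsatisfiable formula, with $c\le\eta$. Then $q_t(i_0,\cdot)\ge q^*[\eta](i_0,\cdot)+2\theta$ for all $t\le(2\eta)^{-2/(2+\gamma)}$.*

The models in part 2 have bounded $K$ and only polylogarithmically many states in $1/\eta$. Since $\gamma$ is arbitrary, the exponent in part 1 cannot be lowered.

*Proof.* The solution decreases and stays above $q^*\ge0$. Hence $\int_0^\infty\|\dot q_t\|_1\,dt\le srK$. At some time $t\le srK/\eta$ we therefore have $q_t\le F(q_t)+\eta$, and so $q_t\le q^*[\eta]$. This inequality persists, proving part 1.

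For part 2, let $q^z$ be the least fixed point of $F^{z,z}$. It increases with $z$. For $z\in[0,\delta/4]$, Lemmas 4.1.1(4) and 4.2.1 give $|y_{o_j}(q^z)-z|\le2\rho$, and hence $\|F(q^z)-q^z\|\le2\rho$.

Let $\tilde q_t$ solve (1) from $q^z$. Since $F$ is $\Lambda$-Lipschitz, $\tilde q_t$ stays within $O(\rho)$ of $q^z$ for $0\le t\le1$. During this time, both exit outputs are at least $z'=z-C_1\rho$, for a constant $C_1$. Thus
$$\frac{d}{dt}\tilde q_t\ge F^{z',z'}(\tilde q_t)-\tilde q_t,\qquad\tilde q_0\ge q^{z'}.$$
By comparison, $\tilde q_t\ge q^{z'}$ on $[0,1]$. Since the flow preserves order, any solution above $q^z$ stays above $q^{z-C_1\rho}$ for one unit of time.

Initially $q_0\ge q^{\delta/4}$, because $\alpha u(x_0)+\delta/4\le\alpha U$ makes every component of $F^{\delta/4,\delta/4}$ at most $K$. Iterating, we find that $q_t$ stays above the least fixed point of $F^{0,0}$ for
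$$t\le\lfloor\delta/(4C_1\rho)\rfloor.$$
For large $n$, this bound exceeds $4^n\ge(2\eta)^{-2/(2+\gamma)}$. Throughout this period, Lemma 4.2.1 gives $q_t(i_0,\cdot)\ge x_0+\theta$. On the other hand, Theorem 4.3.1 gives $q^*[\eta](i_0,\cdot)\le x_0-\theta$. ∎

## 6. Conclusions

For smooth, efficiently computable and suitably translated valuation maps, the contraction threshold $\alpha\sup u'=1$ is also a threshold of computational difficulty. Below it, the equilibrium is unique. Above it, the sufficient condition for uniqueness in [2] cannot be sharpened to a polynomial-time test that is also necessary, unless P = NP. When the noise is small relative to the accuracy $\eta$, the maximal equilibrium has accuracy exponent $1/2$ under SETH, while the o.d.e. has exponent $1$.

These results concern the limiting o.d.e. and its equilibria, and we have not proved sample complexity bounds for the stochastic iteration. The reduction needs noise that shrinks with the size of the model, so it leaves open whether a fixed amount of smooth noise makes uniqueness tractable. The boundary case $\alpha\sup u'=1$ and the cost of approximating the minimal equilibrium are not treated here.
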